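\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\heading}[1]{\bigskip{\noindent\large\bf #1}\medskip}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\E}{{\rm E}}
\newcommand{\T}{^{\top}}
\newcommand{\eye}{\mathcal{I}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}

\title{A Direct Proof of Adaptivity in Single-index Regressions under the Linearity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Shao, Cook and Weisberg says that, under the linearity condition, ignorance of the conditional density costs nothing asymptotically when estimating the direction of a single-index regression. We prove it by computing a conditional mean and bounding a conditional variance. Centering the predictors within thin slices of the fitted index cancels the bias of an estimated score, and the linearity condition makes the centering negligible. The proof needs no local asymptotic normality, contiguity or discretized initial estimate, and it quotes no theorem on efficient estimation.
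\end{abstract}

\section{Introduction}

\subsection{Single-index Regressions}

Let a response $Y\in\real$ and predictors $X\in\real^p$, $p\ge2$, have a joint density. The regression is single-index, in the sense of Yin and Cook (2005), if the density of $Y$ given $X=x$ has the form $\eta_0(y|\beta_0\T x)$. The unit vector $\beta_0$ is to be estimated, and $\eta_0$ is unknown.

Delecroix, H\"ardle and Hristache (2003) obtained an efficient estimate by maximizing a kernel likelihood. Ma and Zhu (2013) derived the efficient score for any number of indices and attained the bound for smooth densities that are bounded away from zero on their supports. Xu, Jia, Chen and Chen (2026) studied efficiency for Gaussian predictors, a smooth link and independent errors.

Shao, Cook and Weisberg (2010, Theorem~1), hereafter SCW, stated that under the linearity condition any mean-square consistent estimate of the score leads to an estimate of $\beta_0$ as good as maximum likelihood with $\eta_0$ known. They ask for no rate of convergence and no smoothness of the density of $X$. We give an elementary proof in that generality.

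\subsection{Linearity Condition}

The condition, from Li and Duan (1989), is that $\E[X|\beta_0\T X]$ be linear in $\beta_0\T X$. It underlies sliced inverse regression (Li, 1991). Elliptical distributions satisfy it in every direction. Like SCW, we assume it only in the direction $\beta_0$, so it may fail in the estimated direction at which a score is evaluated.

\subsection{Adaptive Estimation}

Stein (1956) asked when an unknown density leaves the attainable precision for a parameter unchanged. The standard construction is a Newton step with an estimated score (Bickel, 1982; Schick, 1986; Klaassen, 1987). SCW appeal to the general theorem on this construction in van der Vaart (1998, Section~25.8). That theorem discretizes the initial estimate, analyzes the score under nearby parameter values, and returns to the true value through local asymptotic normality and contiguity. It requires the estimated score to be consistent and nearly unbiased at those nearby values. SCW check this only at $\beta_0$, which is not enough (see Section~3).

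We work under the true distribution throughout and remove the bias by an algebraic identity. The ingredients have precedents. Centering within slices is a sample version of the factor $X-\E[X|\beta_0\T X]$ in the score of Ma and Zhu (2013), and is related to the differencing of Yatchew (1997). Exchanging the roles of subsamples comes from Schick (1986) and Klaassen (1987). Our rule for choosing a truncation level is a form of score matching (Cox, 1985; Hyv\"arinen, 2005). Pang et al.\ (2020) used score matching with finite differences, and Feng et al.\ (2024) used it for efficient regression.

\section{Main Results}

As in SCW, $X$ is standardized to mean zero and covariance $I_p$, $\Theta$ is the unit sphere, and $\eta_0(y|t)$ is differentiable in $t$. Since $-\beta_0$ and $\eta_0(y|-t)$ describe the same regression, a sign must be chosen; say $a\T\beta_0>0$ for a known $a$. Put
\[
Q_\beta=I_p-\beta\beta\T,\qquad Q=Q_{\beta_0},\qquad T=\beta_0\T X,\qquad Z=QX.
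\]
The linearity condition then reads $\E[Z|T]=0$. Let $l(t,y)=\partial_t\eta_0(y|t)/\eta_0(y|t)$, with $l=0$ where $\eta_0=0$. The Fisher information is
\[
\eye(\beta)=\E\Big[XX\T\int l^2(\beta\T X,y)\,\eta_0(y|\beta\T X)\,dy\Big].
\]
Write $\eye=\eye(\beta_0)$ and $H=\Gamma_0(\Gamma_0\T\eye\Gamma_0)^{-1}\Gamma_0\T$, where the columns of $\Gamma_0$ are an orthonormal basis of $\beta_0^\perp$. An estimate from $n$ independent observations is \emph{adaptive} if it has the expansion of the maximum likelihood estimate with $\eta_0$ known,
\begin{equation}\label{eq:adaptive}
\hat\beta=\beta_0+\frac1n\sum_{i=1}^nHX_i\,l(T_i,Y_i)+o_p(n^{-1/2}).
\end{equation}

Let $\beta_n\in\Theta$ be a $\sqrt n$-consistent initial estimate. SCW take one as given and suggest least squares, which works if $\E\|XY\|^2<\infty$ and $\E[TY]\ne0$, because $\E[XY]=\beta_0\E[TY]$. The last item of the appendix covers the remaining cases, so $\beta_n$ is not an extra assumption.

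Let $K=\lceil\log n\rceil$, and trim the projected predictors to
\[
V_i=Q_{\beta_n}X_i\;1\{\|Q_{\beta_n}X_i\|\ge1/K,\ \|X_i\|\le K\}.
\]
For $\beta\in\Theta$, let $S_i$ be $\beta\T X_i$ rounded down to a multiple of $n^{-2/3}$. Observations with equal $S_i$ form a \emph{slice}. With $0/0=0$, define
\[
c_i=\frac{\sum_{j:S_j=S_i}V_j}{\sum_{j:S_j=S_i}\|V_j\|},\qquad
W_i=V_i-\|V_i\|c_i,\qquad
\Psi(\beta,f)=\frac1n\sum_{i=1}^nW_if(S_i,Y_i).
\]
Then $\|c_i\|\le1$ and $\|W_i\|\le2\|V_i\|$. The $W_i$ sum to zero in each slice, so
\begin{equation}\label{eq:cancel}
\sum_{i=1}^nW_i\,\varphi(S_i)=0\quad\mbox{for every function }\varphi.
\end{equation}
This identity will remove the bias. The next lemma shows that it costs nothing.

We use one consequence of having a density. Let the random vector $\xi$ have a density, and let the affine maps $A_n$ tend to the identity.
\begin{itemize}
\item[(C)] The law of $A_n\xi$ tends to that of $\xi$ in total variation. Hence, if $\varphi_n(\xi)\to\varphi(\xi)$ in probability, then $\varphi_n(A_n\xi)\to\varphi(\xi)$ in probability.
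\end{itemize}
For the first assertion, approximate the density in $L^1$ by a continuous function of compact support. For the second, the first lets us replace $\varphi_n$ by $\varphi$, and then, by Lusin's theorem, $\varphi$ by a continuous function.

In all lemmas $\beta_n=\beta_0+O(n^{-1/2})$ and $\beta$ are nonrandom sequences in $\Theta$. We omit the subscript of the first observation. Note that $\|V\|\le\|X\|$ and $V\to Z\ne0$ almost surely.

\begin{lemma}\label{lem:linear}
Under the linearity condition, if $\beta\to\beta_0$ then $c\to0$ and $W\to Z$ in probability.
\end{lemma}

\begin{proof}
The map $x\mapsto x+\beta_0(\beta-\beta_0)\T x$ turns $(Z,T)$ into $(Z,\beta\T X)$. By (C), the total variation distance between their laws tends to zero. Since $Z$ is integrable and $\E[Z\T\varphi(T)]=0$, we get $\E[Z\T\varphi(\beta\T X)]\to0$ uniformly over $\varphi:\real\to\real^p$ with $\|\varphi\|\le1$. The same holds with $V$ in place of $Z$, and taking $\varphi$ constant on slices gives $\sum_s\|\E[V1\{S=s\}]\|\to0$. Only $O(Kn^{2/3})$ values of $S$ are possible when $V\ne0$. By symmetry, a variance bound and Cauchy--Schwarz,
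\begin{align*}
\E\big[\|V\|\,\|c\|\big]&=\sum_s\E\Big\|\frac1n\sum_iV_i1\{S_i=s\}\Big\|\\
&\le o(1)+\sum_s\Big(\frac1n\E[\|V\|^21\{S=s\}]\Big)^{1/2}
=o(1)+O(K^{1/2}n^{-1/6}).\qedhere
\end{align*}
\end{proof}

Here is the theorem of SCW, with differentiability of the information weakened to continuity. Its proof is in the appendix.

\begin{theorem}\label{thm:1}
Suppose that the linearity condition holds, and that $\eye(\beta)$ is finite for $\beta\in\Theta$ near $\beta_0$ and is continuous and nonsingular at $\beta_0$. Let $\hat l_n$ be any estimate of $l$ with
\begin{equation}\label{eq:cond}
\E\big[\|X\|^2\{\hat l_n(T,Y)-l(T,Y)\}^2\big]=o_p(1),
\end{equation}
the expectation being over a new observation. Then the estimate $\hat\beta$ built from $\hat l_n$ below is adaptive.
\end{theorem}

Split the data into three equal parts, discarding at most two observations, and from now on let $n$ be the size of a part. Write $[z]_k$ for $z$ truncated to $[-k,k]$, and let
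\[
J(f)=\frac1n\sum_{i=1}^nV_iV_i\T f^2(\beta_n\T X_i,Y_i).
\]
\begin{enumerate}
\item From the first part compute $\beta_n$, $\hat l_n$ and the candidates
\[
f_k(t,y)=\int_0^1[\hat l_n(t+u/K,y)]_k\,du,\qquad k=1,\dots,K.
\]
\item Let $\gamma_1,\dots,\gamma_{p-1}$ be an orthonormal basis of $\beta_n^\perp$, and let $\tau=n^{-1/4}$. On the second part, choose the candidate $\hat f$ that minimizes
\[
L(f)=\tr J(f)+\frac2\tau\sum_j\gamma_j\T\Psi(\beta_n\cos\tau+\gamma_j\sin\tau,\,f).
\]
\item On the third part, take the Newton step
\[
\tilde\beta=\beta_n+\{J(\hat f)+\beta_n\beta_n\T\}^{-1}\Psi(\beta_n,\hat f),
\]
with $\tilde\beta=\beta_n$ if the matrix is singular.
\end{enumerate}
Let $\hat\beta$ be the average of $\tilde\beta$ over the three cyclic orders of the parts, scaled to unit length.

The same proof removes the need for a separate construction of $\hat l_n$. Fix smooth compactly supported functions $g_1,g_2,\dots$ on $\real^2$ that are uniformly dense among the continuous functions of compact support. By inserting zeros in the list, arrange that $|g_k|\le k$ and $\|\nabla g_k\|\le k$.

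\begin{theorem}\label{thm:2}
With the candidates $f_k=g_k$, Theorem~\ref{thm:1} holds without $\hat l_n$ and without (\ref{eq:cond}).
\end{theorem}

\section{Discussion}

The proof rests on one formula for the conditional mean of $\Psi$, Lemma~\ref{lem:mean} below. At distance $n^{-1/4}$ from $\beta_0$ it selects the score, and at distance $n^{-1/2}$ it justifies the Newton step. It replaces both the general one-step theorem and the kernel estimation used by SCW. Their written proof is shorter on the page because it delegates the analysis to that theorem and leaves two of its hypotheses unchecked. Once $\beta_n$ is given, linearity enters our argument only through Lemma~\ref{lem:linear}. The tuning sequences were chosen to keep the proof short and are not meant as practical advice.

Some change to the estimate of SCW is unavoidable. Let $X$ be uniform on $[-\sqrt3,\sqrt3]^2$, let $\beta_0=(1,0)\T$, and let $Y$ given $X$ be $N(T,1)$. Then $\hat l_n(t,y)=y-t+n1\{|t|>\sqrt3\}$ satisfies (\ref{eq:cond}) with error zero. If $\beta_n$ is at distance $n^{-1/2}$ from $\beta_0$, the number of observations with $|\beta_n\T X_i|>\sqrt3$ has order $\sqrt n$. The plug-in score sum is then $O_p(n^{3/2})$, while the plug-in information sum in the tangent direction has order $n^{5/2}$. The plain Newton step therefore has size $O_p(1/n)$ and does not correct $\beta_n$.

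\newpage
\heading{Appendix}

Throughout, $\eps$ is $n^{-1/2}$ or $n^{-1/4}$, and $\delta=\beta-\beta_0=O(\eps)$. Thus $K^m\eps\to0$ for every $m$. Functions of $(t,y)$ written without arguments are evaluated at $(T,Y)$. Put $r_t(y)=\eta_0(y|t)^{1/2}$ and $\dot r_t(y)=l(t,y)r_t(y)/2$, and let $|\cdot|_2$ be the norm of $L^2(dy)$.

The next lemma is the classical argument for differentiability in quadratic mean (compare van der Vaart, 1998, Lemma~7.6), adjusted for rounding.

\begin{lemma}\label{lem:dqm}
Let $\rho=(r_S-r_T-\delta\T X\,\dot r_T)1\{V\ne0\}$. Then $\E|\rho|_2^2=o(\eps^2)$.
\end{lemma}

\begin{proof}
First, $\omega(b)=\E[\|X\|^2|\dot r_{b\T X}-\dot r_T|_2^2]\to0$ as $b\to\beta_0$ in $\Theta$. Indeed, (C) applied to $(X,U)$, with $U$ an independent normal variable, gives $\dot r_{b\T X}(y)\to\dot r_T(y)$ almost everywhere along subsequences. Also $\E[\|X\|^2|\dot r_{b\T X}|_2^2]=\tr\eye(b)/4$ is continuous at $\beta_0$. Almost everywhere convergence together with convergence of norms implies convergence in $L^2$ (van der Vaart, 1998, Proposition~2.29).

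If $V\ne0$ and $n$ is large, then $1/(2K)\le\|Z\|\le\|X\|\le K$. Since $\delta\T\beta_0=O(\eps^2)$, we have, with nonrandom constants,
\[
S-T=\delta\T X+o(\eps)\|Z\|,\qquad |S-T|\le C\eps\|Z\|.
\]
For a column $\gamma$ of $\Gamma_0$, put $b_\gamma(v)=\beta_0\cos v+\gamma\sin v$. The path $b_\gamma(v)\T X=T+v\gamma\T X+O(Kv^2)$ has speed at most $\|X\|$. Some column has $|\gamma\T X|\ge\|Z\|/\sqrt p$, and its path covers the interval between $T$ and $S$ while $|v|\le C'\eps$, where $C'=2C\sqrt p$. By Cauchy--Schwarz and a change of variable,
\[
\E\Big[1\{V\ne0\}\Big|\int_T^S(\dot r_t-\dot r_T)\,dt\Big|_2^2\Big]
\le C\eps\sum_\gamma\int_{-C'\eps}^{C'\eps}\omega(b_\gamma(v))\,dv=o(\eps^2).
\]
The inner integral on the left is $r_S-r_T-(S-T)\dot r_T$. To justify this at zeros of $\eta_0$, note that $(\eta_0+\kappa)^{1/2}$ is everywhere differentiable in $t$ with derivative at most $|\dot r_t|$ in size. A function with an everywhere defined, integrable derivative is the integral of it (Rudin, 1987, Theorem~7.21), and we let $\kappa\downarrow0$. Finally, replacing $S-T$ by $\delta\T X$ costs $o(\eps^2)\tr\eye$ in mean square.
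\end{proof}

It follows that $d=|r_S-r_T|_2\,1\{V\ne0\}$ has $\E d^2=O(\eps^2)$. When $V\ne0$,
\begin{equation}\label{eq:density}
r_S^2-r_T^2=\delta\T X\,l(T,\cdot)\,r_T^2+2r_T\rho+(r_S-r_T)^2.
\end{equation}
Integrate over $y$, take $\beta=b_\gamma(\eps)$ and divide by $\eps$. The limit gives $\gamma\T X\,\E[l|X]=0$, so $\E[l|X]=0$ almost surely.

Call $f(t,y)$ \emph{tame} if $|f|\le K$ and $f$ is $2K^2$-Lipschitz in $t$. All our candidates are tame. Put $N(f)^2=\E[\|V\|^2f^2]$ and $\XX=(X_1,\dots,X_n)$. We use Chebyshev's inequality in the following form: for fixed $m$, any $O(K^m)$ averages of $n$ i.i.d.\ terms with second moments $O(K^m)$ are simultaneously within $o_p(1)$ of their means. For example, after using the Lipschitz bound to replace $\beta_n\T X_i$ by $T_i$,
\begin{equation}\label{eq:J}
J(f)=\E[VV\T f^2]+o_p(1)
\end{equation}
uniformly over any $K$ nonrandom tame functions.

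\begin{lemma}\label{lem:mean}
Uniformly over any $K$ nonrandom tame functions $f$,
\[
\E[\Psi(\beta,f)|\XX]=-\E[VX\T fl]\,\delta+o_p(\eps)\{1+N(f)\}.
\]
\end{lemma}

\begin{proof}
Apply (\ref{eq:cancel}) to $\varphi(s)=\int f(s,y)r_s^2(y)\,dy$. This gives
\[
-\E[\Psi(\beta,f)|\XX]=\frac1n\sum_iW_i\int f(S_i,y)\{r_{S_i}^2(y)-r_{T_i}^2(y)\}\,dy.
\]
In a summand, replace $f(S,y)$ by $f(T,y)$, insert (\ref{eq:density}), and drop its last term. For every tame $f$ the error is at most $O(K^4\eps)d+2K^2d^2$, which has mean $o(\eps)$. What remains is
\[
\E[VX\T fl|X]\,\delta-\|V\|\,c\,(\delta\T X)\,\E[fl|X]+2W\int f(T,y)r_T(y)\rho(y)\,dy.
\]
By Cauchy--Schwarz, the last two terms together have norm at most $\sigma(f)A$, where
\[
\sigma(f)^2=\|V\|^2\E[f^2|X],\qquad A=\|\delta\|\,\|c\|\,\|X\|\,\E[l^2|X]^{1/2}+4|\rho|_2.
\]
The factor $A$ does not involve $f$, and $\E A^2=o(\eps^2)$ by Lemmas~\ref{lem:linear} and~\ref{lem:dqm} and dominated convergence. So the average of the $\sigma_i(f)A_i$ is at most $o_p(\eps)\{n^{-1}\sum_i\sigma_i(f)^2\}^{1/2}$. By Chebyshev's inequality, the averages of $\sigma(f)^2$ and $\E[VX\T fl|X]$ are uniformly within $o_p(1)$ of $N(f)^2$ and $\E[VX\T fl]$.
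\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Steps 2 and 3 use data independent of their inputs. We therefore condition on the inputs and treat them as nonrandom sequences, reading $O_p$ and $o_p$ as $O$ and $o$. This is legitimate because convergence along all such sequences is uniform over inputs with $\sqrt n\|\beta_n-\beta_0\|\le M$ and score error at most $e_n\to0$, and $M$ and $e_n$ can be chosen to make these events as likely as we wish.

\emph{Step 1: some candidate is close to $l$.} By (\ref{eq:cond}) and (C), $\hat l_n(T+u/K,Y)\to l$ in probability for each $u$. For fixed $k$, dominated convergence gives $\E[\|X\|^2(f_k-[l]_k)^2]\to0$. Letting $k$ grow shows that $\min_kN(f_k-l)\to0$.

\emph{Step 2: so is the chosen one.} Given $\XX$, each $\Psi(\beta,f_k)$ has variance $O(K^4/n)$. Hence all those occurring in $L$ are within $o_p(\tau)$ of their conditional means. Apply Lemma~\ref{lem:mean} with $\eps=\tau$ and $\delta=\tau\gamma_j+O(\tau^2)$, noting that $\E[VX\T fl]=O(N(f))$ and $\sum_j\gamma_j\T VX\T\gamma_j=\|V\|^2$. With (\ref{eq:J}) this gives, uniformly over the candidates,
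\begin{align*}
L(f)&=N(f)^2-2\E[\|V\|^2fl]+o_p(1)\{1+N(f)\}\\
&=N(f-l)^2-N(l)^2+o_p(1)\{1+N(f-l)\},
\end{align*}
since $N(l)^2\le\tr\eye$. Comparison with the best candidate gives $N(\hat f-l)^2\le o_p(1)\{1+N(\hat f-l)\}$, so $N(\hat f-l)=o_p(1)$.

\emph{Step 3: the Newton step.} Now $f=\hat f$ is nonrandom with $N(f-l)\to0$, and $\beta=\beta_n$. Put $D_i=W_if(S_i,Y_i)-Z_il(T_i,Y_i)$. Then
\[
\|D\|\le O(K^4n^{-1/2})+2\|V\|\,|f-l|+\|W-Z\|\,|l|.
\]
Since $\|W-Z\|\le3\|X\|$, Lemma~\ref{lem:linear} and dominated convergence give $\E\|D\|^2\to0$. The $D_i$ are independent given $\XX$, so their average is within $o_p(n^{-1/2})$ of its conditional mean. Because $\E[l|X]=0$, that mean is given by Lemma~\ref{lem:mean} with $\eps=n^{-1/2}$. As $Vf\to Zl$ in $L^2$, this and (\ref{eq:J}) yield
\[
\Psi(\beta_n,f)=Q\Big\{\frac1n\sum_iX_il(T_i,Y_i)-\eye\delta\Big\}+o_p(n^{-1/2}),\qquad J(f)=Q\eye Q+o_p(1).
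\]
Now $(Q\eye Q+\beta_0\beta_0\T)^{-1}Q=H$. Also $H\eye\delta=\delta+O(1/n)$, since $H\eye Q=Q$ and $\delta=Q\delta+O(1/n)$. So $\delta$ cancels, and $\tilde\beta$ satisfies (\ref{eq:adaptive}) on its part of the data. The average of the three versions satisfies (\ref{eq:adaptive}) on the whole sample. Its length is $1+o_p(n^{-1/2})$ because $\beta_0\T H=0$, so scaling preserves the expansion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
The $g_k$ are dense in $L^2$ of every finite measure on $\real^2$, so $\min_{k\le K}\E[\|X\|^2(g_k-l)^2]\to0$. This replaces Step~1, the only place where $\hat l_n$ was used.
\end{proof}

\begin{proof}[Construction of $\beta_n$ when least squares fails]
SCW do not treat this case, and a reader who takes $\beta_n$ as given can stop here. We combine a fit of the conditional distribution function, in the spirit of Hall and Yao (2005), with Fourier moments, in the spirit of Zhu and Zeng (2006).

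\emph{Identification.} If $b\in\Theta$ and $b\ne\pm\beta_0$, then $\eta_0(\cdot|T)$ is not a function of $b\T X$. Otherwise, given $b\T X$, the atomless conditional law of $T$ would be carried by a set on which $t\mapsto\eta_0(\cdot|t)\in L^1(dy)$ is constant. All but countably many points of that set are accumulation points of it, and at those points $\partial_t\eta_0(y|t)=0$ for almost all $y$. This would give $\eye=0$. In particular, $Y$ is not independent of $T$.

\emph{A consistent estimate.} Let $U$ be independent of the data with standard normal law $\Phi$, and let $F(u|T)={\rm P}(Y\le u|T)$. Choose $(b_n,k_n)$ to minimize
\[
\frac1n\sum_i\int\big[1\{Y_i\le u\}-g_k(b\T X_i,u)\big]^2d\Phi(u)
\]
over $k\le K$ and $b$ in a $(1/K)$-net of $\Theta$ with $O(K^p)$ points. The mean of this criterion is a constant plus $\Delta(b,k)=\E[\{F(U|T)-g_k(b\T X,U)\}^2]$, whose minimum tends to zero by density. By Chebyshev's inequality, $\Delta(b_n,k_n)=o_p(1)$. Along any nonrandom sequence with $\Delta(b_n,k_n)\to0$ and $b_n\to b$, apply (C) to $(X,U)$ with the map $x\mapsto x+b_n(b-b_n)\T x$. It gives $g_{k_n}(b\T X,U)\to F(U|T)$ in probability, so $F(\cdot|T)$ is a function of $b\T X$, and $b=\pm\beta_0$. By compactness, $b_n$ is consistent once its sign is chosen to make $a\T b_n\ge0$.

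\emph{The rate.} Regard
\[
M(b)=\frac1n\sum_jQ_bX_j\exp\{{\rm i}(w\,b\T X_j+uY_j)\},
\]
as a function of $(w,u)$, as an element of $L^2(\Phi\times\Phi)$. Since $\E[Z|T,Y]=\E[Z|T]=0$, we have $\|M(\beta_0)\|=O_p(n^{-1/2})$. The summands have continuous derivatives in $b$ of size $O(1+\|X_j\|^2)$. By the law of large numbers,
\[
M(b)-M(\beta_0)=\{B+o_p(1)\}(b-\beta_0)
\]
whenever $b\to\beta_0$ in probability, where $B$ is the mean derivative at $\beta_0$.

The map $B$ is injective on $\beta_0^\perp$. Suppose that $B\gamma=0$ for a unit vector $\gamma\perp\beta_0$. Let $q$ be the density of $T$, and put $v(T)=\E[(\gamma\T X)^2|T]$ and $m_u(T)=\E[e^{{\rm i}uY}|T]$. Then for all $w$ and $u$,
\[
0=\gamma\T B\gamma=\E\big[\{{\rm i}w\,v(T)-T\}\,m_u(T)\,e^{{\rm i}wT}\big].
\]
By uniqueness of Fourier transforms, $G_u=vqm_u$ has an absolutely continuous version with $G_u'(t)=-tq(t)m_u(t)$. In particular $G_0(t)=\E[T1\{T>t\}]$, which is positive on an open interval carrying $T$. On that interval $(G_u/G_0)'=0$, so $m_u(T)$ is almost surely constant for each $u$. This makes $Y$ independent of $T$, a contradiction.

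Let $\beta_n$ minimize $\|M(b)\|+n^{-1/4}\|b-b_n\|$ over $\Theta$. Comparison with $b=\beta_0$ shows that $\beta_n$ is consistent and that
\[
\|M(\beta_n)\|\le\|M(\beta_0)\|+n^{-1/4}\|\beta_n-\beta_0\|.
\]
By injectivity, the left side is at least $\{\lambda-o_p(1)\}\|\beta_n-\beta_0\|-\|M(\beta_0)\|$ for some $\lambda>0$. Hence $\beta_n-\beta_0=O_p(n^{-1/2})$.
\end{proof}

\heading{References}
\small
\begin{description}

\item[] Bickel, P. J. (1982). On adaptive estimation. Ann. Statist., 10, 647--671.

\item[] Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. Ann. Inst. Statist. Math., 37, 271--288.

\item[] Delecroix, M., H\"ardle, W. and Hristache, M. (2003). Efficient estimation in conditional single-index regression. J. Multivariate Anal., 86, 213--226.

\item[] Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

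\item[] Hall, P. and Yao, Q. (2005). Approximating conditional distribution functions using dimension reduction. Ann. Statist., 33, 1404--1421.

\item[] Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. J. Mach. Learn. Res., 6, 695--709.

\item[] Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. Ann. Statist., 15, 1548--1562.

\item[] Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). J. Amer. Statist. Assoc., 86, 316--342.

\item[] Li, K. C. and Duan, N. (1989). Regression analysis under link violation. Ann. Statist., 17, 1009--1052.

\item[] Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. Ann. Statist., 41, 250--268.

\item[] Pang, T., Xu, K., Li, C., Song, Y., Ermon, S. and Zhu, J. (2020). Efficient learning of generative models via finite-difference score matching. arXiv:2007.03317.

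\item[] Rudin, W. (1987). Real and Complex Analysis, 3rd ed. McGraw-Hill.

\item[] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. Ann. Statist., 14, 1139--1151.

\item[] Shao, Y., Cook, R. D. and Weisberg, S. (2010). The linearity condition and adaptive estimation in single-index regressions. arXiv:1001.4802.

\item[] Stein, C. (1956). Efficient nonparametric testing and estimation. Proc. Third Berkeley Symp. Math. Statist. Probab., 1, 187--195.

\item[] van der Vaart, A. W. (1998). Asymptotic Statistics. Cambridge University Press.

\item[] Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

\item[] Yatchew, A. (1997). An elementary estimator of the partial linear model. Econom. Lett., 57, 135--143.

\item[] Yin, X. and Cook, R. D. (2005). Direction estimation in single-index regressions. Biometrika, 92, 371--384.

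\item[] Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. J. Amer. Statist. Assoc., 101, 1638--1651.

\end{description}

\end{document}
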